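\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\D}{\mathbb D}
\newcommand{\A}{\mathbb A}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathcal K}
\newcommand{\Kv}{\mathcal K^{\mathrm{vec}}}

\title{The Exact Korenblum Constant for Matrix Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Korenblum's constant $\K_K$ is the largest $c$ for which $|f|\le|g|$ on the annulus $c<|z|<1$ forces $\|f\|\le\|g\|$ in the Bergman space $A^2$. We solve the vector-valued version of this problem, in which the hypothesis is that $f=\Omega g$ for a contractive holomorphic matrix function $\Omega$ on the annulus. The sharp radius is the root $c_*=0.527557\ldots$ of
\[
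\sum_{k=1}^{\infty}\frac{c^{2k}}{1-c^{2k}}=\frac12 .
\]
Thus $c_*$ is the exact limit of every proof of Korenblum's principle that remains valid for matrix multipliers. It is also a lower bound for $\K_K$, slightly above the best published one, and it needs no computer certificate. We find the sharp vector-valued radius for all power weights as well. For an arbitrary radial weight, we determine the reciprocals of both the scalar and the vector-valued radius up to an absolute additive constant. The exact value of $\K_K$ is not determined here.
\end{abstract}

\section{Introduction}

Bounds on analytic constants often advance by refinement: the outline of a proof is kept and its intermediate estimates are sharpened. Saha et al.~\cite{Saha} recently automated this process and applied it to the constants of Grothendieck and Korenblum. Their work raises a question that no finite sequence of refinements can answer: what is the best bound that a given kind of argument can ever prove?

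Korenblum's problem is a good place to ask it. For $f=\sum a_nz^n$ holomorphic in the unit disk $\D$, put
\[
\|f\|^2=\frac1\pi\int_\D|f|^2\,dA=\sum_{n\ge0}\frac{|a_n|^2}{n+1}.
\]
The constant $\K_K$ is the supremum of those $c$ for which $|f|\le|g|$ on $\A_c=\{c<|z|<1\}$ implies $\|f\|\le\|g\|$. Korenblum~\cite{Kor} conjectured that $\K_K>0$, and Hayman~\cite{Hay} proved it. The best published bounds are $0.52755\le\K_K<0.6779$, due to Wikstr\"om~\cite{Wik2} and Wang~\cite{Wang08}. The lower bound is computer-assisted, and its main ingredient is that $f/g$ is a contractive multiplier on the annulus.

That ingredient makes sense when scalars are relaxed to vectors, as they are in Grothendieck's inequality. Let $f$ and $g$ take values in finite-dimensional Hilbert spaces, whose norms we denote by $|\cdot|$. We write
\[
f\prec_c g\qquad\text{if}\qquad f=\Omega g\ \text{ on }\A_c\ \text{ for a holomorphic matrix function $\Omega$ with }\sup_{\A_c}\|\Omega\|\le1 .
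\]
For scalar functions this is exactly the condition $|f|\le|g|$ on $\A_c$, since the singularities of $f/g$ are then removable. Let $\Kv$ be the supremum of those $c$ for which $f\prec_cg$ implies $\|f\|\le\|g\|$ in all dimensions. Clearly $\Kv\le\K_K$.

The relaxed problem can be solved exactly. It is equivalent to an interpolation problem at the points $1,c^2,c^4,\dots$, and for the Bergman norm the data to be interpolated are the values of a logarithm. The rational interpolants of the logarithm at these points are explicit. The sign of their value at infinity decides whether they produce a proof or a counterexample.

\subsection{Contributions}

\paragraph{The exact constant for matrix multipliers.}
We prove that $\Kv=c_*$, where $\sum_{k\ge1}c_*^{2k}/(1-c_*^{2k})=1/2$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). The principle holds at $c_*$ itself, and vector polynomials violate it at every larger radius. For the weight $|z|^{2\lambda-2}$ the same result holds with $\lambda/2$ in place of $1/2$.

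\paragraph{A complete list of coefficient inequalities.}
We identify all nonnegative sequences $\beta$ for which $f\prec_cg$ implies an inequality between the $\beta$-weighted sums of squared Taylor coefficients (Theorem~\ref{thm:all}). This transfers a theorem of Donoghue on Hilbert space interpolation to the annulus.

\paragraph{All radial weights.}
For every finite radial measure not concentrated at the origin, the reciprocals of the scalar and vector-valued Korenblum radii of the associated $A^2$ space both lie in $[\kappa^{-1/2}-2,\ \kappa^{-1/2}+3]$, where $\kappa$ is an explicit ratio of moments (Theorem~\ref{thm:radial}). In particular, the relaxation loses at most an absolute factor, uniformly in the weight.

\begin{table}[h]
\centering\small
\begin{tabular}{lc}
\toprule
Author (year) & Lower bound on $\K_K$\\
\midrule
Hayman (1999)~\cite{Hay} & $0.04$\\
Hinkkanen (1999)~\cite{Hin} & $0.157$\\
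Schuster (2006)~\cite{Sch} & $0.21$\\
Wang (2025)~\cite{Wang25} & $0.3554$\\
Saha et al.\ (2026)~\cite{Saha} & $0.356565$\\
Wikstr\"om (2026)~\cite{Wik1,Wik2} & $0.4263$, then $0.52755$\\
This paper (2027) & $c_*=0.527557\ldots$, sharp for matrix multipliers\\
\bottomrule
\end{tabular}
\caption{Selected lower bounds on Korenblum's constant.}
\end{table}

\section{A Framework for Coefficient Inequalities}

Throughout, $0<c<1$ and $q=c^2$. The Taylor or Laurent coefficients of $f$ and $g$ are denoted by $a_n$ and $b_n$. Unless stated otherwise, $f$ and $g$ are holomorphic in $\D$. Inequalities between nonnegative sums are understood in $[0,\infty]$.

\subsection{Motivating Example: One extra coordinate}
\label{sec:example}

\paragraph{Problem statement.}
We look for a pair with $f\prec_cg$ and $\|f\|>\|g\|$, with $c$ as small as possible.

\paragraph{Scalar pair.}
Take $f=c$ and $g=z$. Then $\|g\|^2-\|f\|^2=\frac12-q$, so the principle fails for $q>1/2$. This pair is wasteful, because $|f|=|g|$ on only one of the two boundary circles.

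\paragraph{Refinement step.}
Give $f$ a second coordinate, and take $f=(c,z^2)$ and $g=\sqrt{1+q}\,z$. Now
\[
|g|^2-|f|^2=(1-|z|^2)(|z|^2-q),\qquad \|g\|^2-\|f\|^2=\frac{1-3q}{6}.
\]
The column $\Omega=f/g$ is contractive on $\A_c$, so the vector-valued principle fails for $q>1/3$. This condition can be written as $q/(1-q)>1/2$, and its left side is the first term of the series defining $c_*$. We will see that each further coordinate contributes one more term.

\subsection{Admissible Sequences}

Call a nonnegative sequence $(\beta_n)_{n\ge0}$ \emph{$c$-admissible} if
\[
f\prec_cg\quad\Longrightarrow\quad\sum_{n\ge0}\beta_n|a_n|^2\le\sum_{n\ge0}\beta_n|b_n|^2 .
\]
A $c$-admissible sequence is also $c'$-admissible for every $c'<c$. For $x>0$ put
\[
k_s(x)=\frac{(1+s)x}{x+s}\quad(0\le s<\infty),\qquad k_\infty(x)=x .
\]

\begin{theorem}[\textbf{All coefficient inequalities}]\label{thm:all}
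A nonnegative sequence $\beta$ is $c$-admissible if and only if there is a finite positive measure $\sigma$ on $[0,\infty]$ such that
\begin{equation}\label{eq:rep}
\beta_n=\int k_s(q^n)\,d\sigma(s)\qquad\text{for all }n\ge0 .
\end{equation}
\end{theorem}

By L\"owner's theorem, \eqref{eq:rep} says that $\beta_n=\varphi(c^{2n})$ for a nonnegative operator monotone function $\varphi$ on $(0,\infty)$. We will not need this description. Appendix~\ref{app:all} gives a self-contained proof of Theorem~\ref{thm:all}.

\section{Korenblum Radii}

We apply Theorem~\ref{thm:all} first to power weights, where the answer is exact, and then to arbitrary radial weights.

\subsection{Case Study: The Bergman space and power weights}

\paragraph{Setup.}
For $\lambda>0$ let
\[
\|f\|_\lambda^2=\frac1\pi\int_\D|f(z)|^2|z|^{2\lambda-2}\,dA(z)=\sum_{n\ge0}\frac{|a_n|^2}{n+\lambda}.
\]
The Bergman norm is the case $\lambda=1$. Define the Lambert series and its partial sums by
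\[
L(q)=\sum_{k=1}^\infty\frac{q^k}{1-q^k},\qquad L_N(q)=\sum_{k=1}^N\frac{q^k}{1-q^k}.
\]
On $(0,1)$ the function $L$ increases continuously from $0$ to $\infty$.

\paragraph{Results.}
For every $c$ and $\lambda$, exactly one of the following two cases occurs.

\begin{theorem}[\textbf{Sharp radius}]\label{thm:main}
Let $\lambda>0$ and $0<c<1$.
\begin{enumerate}
\item[(i)] If $2L(c^2)\le\lambda$, then $f\prec_cg$ implies $\|f\|_\lambda\le\|g\|_\lambda$.
\item[(ii)] If $2L_N(c^2)>\lambda$ for some $N$, then there are polynomials $f:\C\to\C^{N+1}$ and $g:\C\to\C^N$ of degree at most $2N$ with $f\prec_cg$ and $\|f\|_\lambda>\|g\|_\lambda$. The multiplier $\Omega$ can be taken to be a Laurent polynomial.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. It constructs a rational function $S$ with $S(q^n)=n+\lambda$ for $0\le n\le2N$ and $S(\infty)=\lambda-2L_N(q)$. If this last number is positive, the partial fractions of $1/S$ give \eqref{eq:rep} for $n\le2N$. If it is negative, the numerator of $S$ gives the counterexample.

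\begin{corollary}\label{cor:main}
Let $c_*\in(0,1)$ be the root of $L(c^2)=1/2$. Then $\Kv=c_*$, and $0.527557<c_*<0.527558$. In particular $\K_K\ge c_*$.
\end{corollary}

The constant also has a meaning in operator theory. A compact set $X\subset\C$ is a \emph{complete spectral set} for a Hilbert space operator $T$ if it contains the spectrum of $T$ and $\|\Omega(T)\|\le\sup_X\|\Omega\|$ for every rational matrix function $\Omega$ with poles off $X$.

\begin{corollary}\label{cor:shift}
Multiplication by $z$ on $A^2$ is the restriction, to an invariant subspace, of an operator having $\overline{\A_c}$ as a complete spectral set if and only if $c\le c_*$.
\end{corollary}

\subsection{Case Study: Arbitrary radial weights}

\paragraph{Setup.}
Let $\mu$ be a finite positive rotation-invariant measure on $\D$ that is not concentrated at $0$. Define $\K(\mu)$ and $\Kv(\mu)$ in the same way as $\K_K$ and $\Kv$, with $\int|f|^2d\mu$ in place of $\|f\|^2$. Put
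\[
\kappa=\frac{\int|z|^2(1-|z|^2)\,d\mu}{\int(1-|z|^2)\,d\mu}\in(0,1).
\]

\paragraph{Results.}
This one number controls both radii.

\begin{theorem}[\textbf{All radial weights}]\label{thm:radial}
For every such $\mu$,
\[
\frac1{\sqrt\kappa}-2\ \le\ \frac1{\K(\mu)}\ \le\ \frac1{\Kv(\mu)}\ \le\ \frac1{\sqrt\kappa}+3 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:radial}. It follows that both radii equal $\sqrt\kappa+O(\kappa)$, with an absolute implied constant. Since $\K(\mu)\le1$, it also follows that
\[
\Kv(\mu)\le\K(\mu)\le6\,\Kv(\mu).
\]
As in Grothendieck's inequality, passing from scalars to vectors changes the answer by a bounded factor. For the standard weights $(1-|z|^2)^\alpha\,dA$ with $\alpha>-1$, one has $\kappa=1/(\alpha+3)$.

\subsection{Ablations}

\paragraph{No holomorphic multiplier.}
For vectors, the pointwise condition $|f|\le|g|$ alone gives no principle at any radius. Write $(t-q)(1-t)^m=\sum\gamma_nt^n$, and take $g=(\sqrt{\gamma_n}\,z^n)_{\gamma_n>0}$ and $f=(\sqrt{-\gamma_n}\,z^n)_{\gamma_n<0}$. Then $|f|\le|g|$ on $\A_c$, but
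\[
\|g\|^2-\|f\|^2=\int_0^1(t-q)(1-t)^m\,dt=\frac1{m+1}\Bigl(\frac1{m+2}-q\Bigr),
\]
which is negative for large $m$.

\paragraph{Bounded dimension.}
Small matrices already come close to $c_*$. By Theorem~\ref{thm:main}(ii), multipliers of size $(N+1)\times N$ violate the Bergman inequality as soon as $L_N(c^2)>1/2$. For $N=1$ this means $c>1/\sqrt3=0.577\ldots$. For $N=2$ it means $c>((\sqrt6-1)/5)^{1/2}=0.538\ldots$.

\section{Discussion}

\subsection{How far can refinement go?}

No argument whose steps all remain valid for matrix multipliers can prove a radius larger than $c_*$, and $c_*$ is attained by such an argument. Any further improvement of the lower bound on $\K_K$ must therefore use a step that fails for matrices. The polynomial pairs of Theorem~\ref{thm:main}(ii) give a concrete test: a system of inequalities satisfied by all of them cannot go past $c_*$.

Wikstr\"om~\cite{Wik2} showed that his criterion, which combines multiplier inequalities with a circle estimate of Wang, reaches $0.52755$ and cannot reach $0.527558$. The number $c_*$ lies in this window, and our proof uses no circle estimate.

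\subsection{What remains open?}

We have not determined $\K_K$, and our counterexamples give no upper bound for it because they are vector-valued. There is also an intermediate problem, in which $g$ is scalar and $f$ is vector-valued. In that case $f\prec_cg$ is again the pointwise inequality. Corollary~\ref{cor:main} and Section~\ref{sec:example} place the sharp radius in $[c_*,1/\sqrt3]$, and we do not know whether it equals $1/\sqrt3$.

\section{Related Work}

\textbf{Korenblum's Principle.}
The closest work is that of Wikstr\"om~\cite{Wik2}. He derived coefficient inequalities from the action of $f/g$ on weighted Hardy spaces of the annulus, and showed by a Stieltjes interpolation that they alone give $\K_K\ge0.52$. The use of multiplier inequalities such as Lemma~\ref{lem:mult} in the scalar problem, and the plan of combining them by interpolation, are due to him. We add the exact solution of the interpolation problem and the matching counterexamples. The mode-by-mode kernel of~\cite{Saha} and the moment duality of~\cite{Wik1} are earlier steps toward exploiting individual coefficients. Wikstr\"om~\cite{Wik3} also found the sharp scalar radius for the Fock space. Korenblum's principle for general radial weights was studied by Efraimidis, Llinares and Vukoti\'c~\cite{ELV}. The scalar example in Appendix~\ref{app:radial} is of the type used by Wang for upper bounds~\cite{Wang08}.

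\medskip\noindent
\textbf{Interpolation of Hilbert Spaces.}
Donoghue~\cite{Don}, building on L\"owner~\cite{Low} and Foia\c s--Lions~\cite{FL}, described the exact interpolation norms of a Hilbert couple by integrals of the form \eqref{eq:rep}. Ameur~\cite{Ame} gave a treatment through the quadratic $K$-functional. Theorem~\ref{thm:all} is the counterpart of their results for the two boundary circles of an annulus. The splitting in Lemma~\ref{lem:mult} and the matrices in Lemma~\ref{lem:pairs} come from that theory.

\medskip\noindent
\textbf{Rational Approximation and Spectral Sets.}
Lemma~\ref{lem:pade} combines two classical devices: Hermite's residue construction of Pad\'e approximants, and the orthogonality of multipoint Pad\'e denominators for Markov functions~\cite{GL}. Agler~\cite{Agl} proved that an annulus which is a spectral set for an operator is a complete spectral set for it, so the word ``complete'' may be omitted from Corollary~\ref{cor:shift}.

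\section{Conclusion}

For matrix multipliers, Korenblum's problem has an exact answer, given by a Lambert series. This answer marks the point at which refinement of arguments valid in all dimensions must stop. The same relaxation determines the scalar radius of every radially weighted $A^2$ space to within an absolute factor.

\appendix

\section{Proof of Theorem~\ref{thm:all}}
\label{app:all}

\subsection{Multiplier inequalities}

\begin{lemma}\label{lem:mult}
Let $f$ and $g$ be holomorphic on $\A_c$, with $f\prec_cg$. Then for every $s\in[0,\infty]$,
\[
\sum_{n\in\mathbb Z}k_s(q^n)|a_n|^2\le\sum_{n\in\mathbb Z}k_s(q^n)|b_n|^2 .
\]
\end{lemma}

\begin{proof}
For $h=\sum_{n\in\mathbb Z}h_nz^n$ holomorphic on $\A_c$, put $I_0(h)=\sum|h_n|^2$ and $I_1(h)=\sum q^n|h_n|^2$. These are the limits of the circle means $\sum|h_n|^2r^{2n}$ as $r\uparrow1$ and as $r\downarrow c$, respectively. Indeed, in each case one half of the series converges monotonically and the other half is dominated. Hence $I_j(\Omega h)\le I_j(h)$ for $j=0,1$. Taking $h=g$ settles the cases $s=0$ and $s=\infty$.

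Let $0<s<\infty$. For any vector $b$ and any $x>0$,
\[
\frac{x}{x+s}|b|^2=\min_{u+v=b}\Bigl(|u|^2+\frac xs|v|^2\Bigr),
\]
and the minimum is attained at $u=xb/(x+s)$. Split $g=u+v$, where $u$ has coefficients $q^nb_n/(q^n+s)$. Both parts are holomorphic on $\A_c$, and $f=\Omega u+\Omega v$. Therefore
\[
\sum\frac{q^n|a_n|^2}{q^n+s}\le I_0(\Omega u)+\frac{I_1(\Omega v)}s\le I_0(u)+\frac{I_1(v)}s=\sum\frac{q^n|b_n|^2}{q^n+s}.\qedhere
\]
\end{proof}

Integrating against $\sigma$ shows that every sequence of the form \eqref{eq:rep} is $c$-admissible.

\subsection{Dominated pairs from divided differences}

Fix $N\ge1$. For $0\le n\le2N$ put
\[
x_n=q^n,\qquad w_n=\prod_{m\ne n}\frac1{x_n-x_m},\qquad W(s)=\prod_{n=0}^{2N}(x_n+s),
\]
where $m$ also ranges over $0,\dots,2N$. The sign of $w_n$ is $(-1)^n$. Write $[F]=\sum_{n=0}^{2N}w_nF(x_n)$. If $F$ is a polynomial of degree at most $2N$, Lagrange interpolation gives
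\begin{equation}\label{eq:dd}
[F]=\text{the coefficient of $x^{2N}$ in }F,\qquad
\Bigl[\frac{F(x)}{x+s}\Bigr]=\frac{F(-s)}{W(s)}\quad\text{if }W(s)\ne0 .
\end{equation}

\begin{lemma}\label{lem:pairs}
Let $p$ be a real polynomial, and suppose that either
\[
\text{(a) } v_n=-w_n\text{ and }\deg p\le N-1,\qquad\text{or}\qquad
\text{(b) } v_n=w_n/x_n\text{ and }\deg p\le N .
\]
Then the vector polynomials
\[
g=\bigl(\sqrt{v_n}\,p(x_n)z^n\bigr)_{v_n>0},\qquad f=\bigl(\sqrt{-v_n}\,p(x_n)z^n\bigr)_{v_n<0}
\]
satisfy $f\prec_cg$ with a Laurent polynomial multiplier, and $|b_n|^2-|a_n|^2=v_np(x_n)^2$ for $0\le n\le2N$.
\end{lemma}

\begin{proof}
In both cases \eqref{eq:dd} shows that, for every $p$ of the allowed degree,
\begin{equation}\label{eq:two}
\sum v_np(x_n)^2\ge0,\qquad\sum v_nx_np(x_n)^2\ge0 .
\end{equation}
In case (a) both sums vanish. In case (b) they equal $p(0)^2/W(0)$ and the square of the coefficient of $x^N$ in $p$.

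The number of indices with $v_n>0$ is $N$ in case (a) and $N+1$ in case (b). This is the dimension of the space of allowed $p$, so $p\mapsto g(1)$ is a linear bijection. Hence there is a real matrix $T=(T_{mn})$, independent of $p$, with $Tg(1)=f(1)$. Its rows are indexed by $\{m:v_m<0\}$ and its columns by $\{n:v_n>0\}$. Put $\Omega(z)=(T_{mn}z^{m-n})$, so that $f=\Omega g$.

By \eqref{eq:two}, $|f(1)|\le|g(1)|$ and $|f(c)|\le|g(c)|$. As $p$ varies, each of $g(1)$ and $g(c)$ runs through all real vectors. Thus the real matrices $\Omega(1)$ and $\Omega(c)$ are contractions. Rotating $z$ multiplies $\Omega(z)$ on both sides by diagonal unitaries, so $\|\Omega\|\le1$ on both boundary circles. The maximum principle gives $\|\Omega\|\le1$ on $\A_c$.
\end{proof}

\subsection{Necessity}

Let $\mathcal C_N\subset\mathbb R^{2N+1}$ be the convex cone of vectors $(\int k_s(x_n)\,d\sigma(s))_{0\le n\le2N}$ with $\sigma\ge0$. The functions $s\mapsto k_s(x_n)$ are continuous on the compact space $[0,\infty]$, and the coordinate $n=0$ is the mass of $\sigma$. Weak-$*$ compactness therefore shows that $\mathcal C_N$ is closed, and that
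\begin{equation}\label{eq:compact}
\text{\eqref{eq:rep} holds as soon as }(\beta_n)_{0\le n\le2N}\in\mathcal C_N\text{ for every }N .
\end{equation}

Suppose that $\beta$ has no representation \eqref{eq:rep}. By \eqref{eq:compact} and separation, there are $N$ and real numbers $\gamma_0,\dots,\gamma_{2N}$ with $\sum\gamma_n\beta_n<0$ and $\sum\gamma_nk_s(x_n)\ge0$ for all $s$. Let $F$ be the polynomial of degree at most $2N$ with $w_nF(x_n)=\gamma_nx_n$. By \eqref{eq:dd},
\[
\frac{F(-s)}{W(s)}=\sum\frac{\gamma_nx_n}{x_n+s}\ge0\qquad(s>0).
\]
Thus $F\ge0$ on $(-\infty,0]$. Factoring $F$ over the reals shows that it is a finite sum of terms $p^2$ with $\deg p\le N$ and terms $-xp^2$ with $\deg p\le N-1$. Since $\sum\beta_nw_nF(x_n)/x_n<0$, one of these terms satisfies $\sum\beta_nv_np(x_n)^2<0$, with $v_n$ as in case (b) or case (a), respectively. The pair from Lemma~\ref{lem:pairs} shows that $\beta$ is not $c$-admissible. \qed

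\section{Proof of Theorem~\ref{thm:main} and Its Corollaries}
\label{app:main}

\subsection{Rational interpolation of the logarithm}

\begin{lemma}\label{lem:pade}
For every $N\ge1$ there are numbers $0<s_1<\dots<s_N$ and $\rho_1,\dots,\rho_N>0$ such that
\[
n=-2L_N(q)+\sum_{j=1}^N\frac{\rho_j}{q^n+s_j}\qquad(0\le n\le2N).
\]
\end{lemma}

\begin{proof}
\emph{The interpolant.} For $0\le n\le2N$, the function $\zeta^n/\prod_{k=0}^N(\zeta-q^k)^2$ is $O(|\zeta|^{-2})$ at infinity, so its residues sum to zero. The residue at $q^k$ is $A_kq^{kn}(n-B_k)$, where
\[
A_k=q^{-k}\prod_{j\ne k}(q^k-q^j)^{-2}>0,\qquad B_k=2\sum_{j\ne k}\frac{q^k}{q^k-q^j},
\]
and $j$ ranges over $0,\dots,N$. Put $Q(x)=\sum_{k=0}^NA_kx^k$ and $P(x)=\sum_{k=0}^NA_kB_kx^k$. Then
\begin{equation}\label{eq:PQ}
P(x_n)=nQ(x_n)\qquad(0\le n\le2N).
\end{equation}
The polynomial $Q$ has degree $N$ and is positive on $[0,\infty)$. The value of $P/Q$ at infinity is
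\[
B_N=2\sum_{j=0}^{N-1}\frac{q^{N-j}}{q^{N-j}-1}=-2L_N(q).
\]

\emph{Its poles.} We have
\[
n\log(1/q)=\int_0^\infty\Bigl(\frac1{x_n+s}-\frac1{1+s}\Bigr)ds .
\]
If $\deg F\le2N-1$, then $[F]=0$, and \eqref{eq:dd} gives
\begin{equation}\label{eq:int}
\sum_{n=0}^{2N}w_n\,n\,F(x_n)=\frac1{\log(1/q)}\int_0^\infty\frac{F(-s)}{W(s)}\,ds .
\end{equation}
Take $F=rQ$ with $\deg r\le N-1$. By \eqref{eq:PQ}, the left side is $[rP]=0$. So $Q(-s)$ is orthogonal to all polynomials of degree less than $N$ for the positive measure $ds/W(s)$ on $(0,\infty)$. It must therefore change sign at $N$ points $0<s_1<\dots<s_N$. Consequently
\[
\frac{P(x)}{Q(x)}=-2L_N(q)+\sum_{j=1}^N\frac{\rho_j}{x+s_j},\qquad
\rho_j=\frac{P(-s_j)}{Q_j(-s_j)},\qquad Q_j(x)=\frac{Q(x)}{x+s_j}.
\]

\emph{Its residues.} Take $F=Q_j^2$ in \eqref{eq:int}. The right side is positive. By \eqref{eq:PQ} and \eqref{eq:dd}, the left side is
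\[
\Bigl[\frac{PQ_j}{x+s_j}\Bigr]=\frac{P(-s_j)Q_j(-s_j)}{W(s_j)} .
\]
Hence $\rho_j>0$.
\end{proof}

Now let $\beta_n=1/(n+\lambda)$ and
\[
S(x)=\lambda+\frac{P(x)}{Q(x)}=\lambda-2L_N(q)+\sum_{j=1}^N\frac{\rho_j}{x+s_j}.
\]
Then $\beta_n=1/S(x_n)$ for $0\le n\le2N$, and $S'<0$ at every real point that is not a pole.

\subsection{A positive value at infinity gives a proof}

Assume $2L(q)\le\lambda$. Then $S(\infty)>0$ for every $N$. So $S$ has a zero between any two consecutive poles and a zero in $(-\infty,-s_N)$. These $N$ zeros $-u_1,\dots,-u_N$ are simple and negative, and $S$ has no others. Expanding $1/(xS(x))$ in partial fractions gives
\[
\frac1{S(x)}=\frac1{S(0)}+\sum_{j=1}^N\frac1{-u_jS'(-u_j)}\cdot\frac{x}{x+u_j}.
\]
All the coefficients are positive, so $(\beta_n)_{0\le n\le2N}\in\mathcal C_N$. By \eqref{eq:compact}, the sequence $\beta$ has the form \eqref{eq:rep} and is $c$-admissible. This proves (i).

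\subsection{A negative value at infinity gives a counterexample}

Assume $2L_N(q)>\lambda$. Then $S(\infty)<0<\lambda=S(1)$, so $S(u)=0$ for some $u>1$. Write
\[
S(x)=\frac{(x-u)p(x)}{Q(x)},\qquad\deg p=N-1 .
\]
Take the pair of Lemma~\ref{lem:pairs}(a) for this $p$. The coordinates of $g$ are indexed by the $N$ odd integers in $[0,2N]$, and those of $f$ by the $N+1$ even ones. Using \eqref{eq:dd} and $p(u)=S'(u)Q(u)$, we get
\[
\|f\|_\lambda^2-\|g\|_\lambda^2=\Bigl[\frac{p^2}{S}\Bigr]=\Bigl[\frac{pQ}{x-u}\Bigr]=\frac{S'(u)Q(u)^2}{W(-u)} .
\]
The numerator is negative, and $W(-u)$ is a product of $2N+1$ negative factors. The difference is therefore positive, which proves (ii). \qed

\subsection{Proof of Corollary~\ref{cor:main}}

The identity $\Kv=c_*$ is Theorem~\ref{thm:main} with $\lambda=1$. To locate $c_*$, group the terms of $L(q)=\sum_{i,j\ge1}q^{ij}$ according to $\min(i,j)$. This gives Clausen's identity
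\[
L(q)=\sum_{k\ge1}q^{k^2}\,\frac{1+q^k}{1-q^k}.
\]
The table lists its first three terms, each with error less than $10^{-7}$. In both rows the remaining terms add less than $10^{-8}$.
\[
\begin{array}{c|ccc|c}
c&k=1&k=2&k=3&\text{sum}\\\hline
0.527557&0.4929811&0.0070076&0.0000105&0.4999992\\
0.527558&0.4929841&0.0070077&0.0000105&0.5000023
\end{array}
\]
Hence $c_*$ lies between these two values of $c$. \qed

\subsection{Proof of Corollary~\ref{cor:shift}}

Let $c\le c_*$, and let $\sigma$ represent $1/(n+1)$ as in \eqref{eq:rep}. Define $\beta_n=\int k_s(q^n)\,d\sigma(s)\in(0,\infty)$ for all $n\in\mathbb Z$. Let $H$ be the Hilbert space of formal Laurent series with squared norm $\sum\beta_n|h_n|^2$. It contains $A^2$ isometrically, and its elements that are holomorphic on $\A_c$ are dense.

By Lemma~\ref{lem:mult}, integrated against $\sigma$, multiplication by a rational matrix function $\Omega$ with poles off $\overline{\A_c}$ has norm at most $\sup_{\A_c}\|\Omega\|$ on tuples of such elements. These multiplication operators extend by continuity and respect sums and products. Hence $\overline{\A_c}$ is a complete spectral set for multiplication by $z$ on $H$, and $A^2$ is invariant.

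Conversely, let $T$ be such an extension, and suppose that $c>c_*$. Take $f,g,\Omega$ from Theorem~\ref{thm:main}(ii) with $\lambda=1$. Applying $f(T)=\Omega(T)g(T)$ to the constant function $1\in A^2$ gives $\|f\|\le\|g\|$, a contradiction. \qed

\section{Proof of Theorem~\ref{thm:radial}}
\label{app:radial}

Put
\[
\beta_n=\int|z|^{2n}d\mu,\qquad\delta_n=\beta_n-\beta_{n+1}>0,\qquad r_n=\delta_{n+1}/\delta_n .
\]
Then $\int|f|^2d\mu=\sum\beta_n|a_n|^2$ and $\kappa=r_0$. The middle inequality of the theorem is immediate from the definitions.

\subsection{A scalar counterexample}

Since $\K(\mu)\le1$, we may assume $\kappa^{-1/2}>3$. Let
\[
a=\sqrt\kappa,\qquad c=(a^{-1}-2)^{-1}<1,\qquad f=a+z^2,\qquad g=z(1+az^2).
\]
On $|z|=1$ we have $|f|=|g|$. On $|z|=c$ we have
\[
\Bigl|\frac fg\Bigr|\le\frac{a+c^2}{c(1+ac^2)}\le1,
\]
because the last inequality is equivalent to $a^{-1}\ge c^{-1}+1+c$. By the maximum principle, $|f|\le|g|$ on $\A_c$. On the other hand,
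\[
\int(|f|^2-|g|^2)\,d\mu=\kappa(\beta_0-\beta_3)-(\beta_1-\beta_2)=\kappa(\beta_1-\beta_3)>0 .
\]
Thus $\K(\mu)\le c$, which is the first inequality.

\subsection{Constructing the measure}

Now let $c=(\kappa^{-1/2}+3)^{-1}<1/4$ and $\varepsilon=c+c^2<1/3$. We show that $\beta$ has the form \eqref{eq:rep}. First,
\begin{equation}\label{eq:eps}
q/\kappa=(1-3c)^2\le1-3\varepsilon .
\end{equation}
By the Cauchy--Schwarz inequality, $\kappa=r_0\le r_1\le\dots<1$. Therefore
\begin{equation}\label{eq:logconv}
\delta_{k+1}\,r_k^{\,n-k}\le\delta_{n+1}\qquad(k\ge0,\ n\ge-1).
\end{equation}

\paragraph{A difference operator.}
For a sequence $\alpha$, put
\[
(\Delta\alpha)_n=\alpha_n-\alpha_{n+1},\qquad(E\alpha)_n=(\Delta\alpha)_{n+1}-q(\Delta\alpha)_n .
\]
The kernel of $E$ is spanned by the sequences $1$ and $q^n$. By \eqref{eq:eps},
\[
h_n:=\frac{(E\beta)_n}{\delta_{n+1}}=1-\frac q{r_n}\in[3\varepsilon,1]\qquad(n\ge0).
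\]

\paragraph{Building blocks.}
For $k\ge0$ let $u_k=c^3/r_k\in[c^3,c]$, and define
\[
\alpha^{(k)}_n=\frac{q^n}{q^n+u_kq^k},\qquad e_{n,k}=(E\alpha^{(k)})_n\qquad(n\in\mathbb Z).
\]
With $y=q^{n-k}$ and $u=u_k$, a direct computation gives
\[
e_{n,k}=\frac{q(1-q)(1-q^2)\,u\,y^2}{(y+u)(qy+u)(q^2y+u)},\qquad
\frac{e_{n+1,k}}{e_{n,k}}=q^2\,\frac{y+u}{q^3y+u}.
\]
If $n\ge k$, then $y\le1$, and this ratio is at most $q^2(1+u)/u\le\varepsilon r_k$. If $n<k$, then $y\ge1/q$, and its reciprocal is at most $q+u/q\le\varepsilon/r_k$. Hence
\begin{equation}\label{eq:decay}
0<\frac{e_{n,k}}{e_{k,k}}\le r_k^{\,n-k}\varepsilon^{|n-k|}\qquad(n\in\mathbb Z).
\end{equation}

\paragraph{Matching the second differences.}
For distinct $n,k\ge0$ let
\[
M_{nk}=\frac{\delta_{k+1}\,e_{n,k}}{\delta_{n+1}\,e_{k,k}} .
\]
By \eqref{eq:logconv} and \eqref{eq:decay}, $0<M_{nk}\le\varepsilon^{|n-k|}$. Every row sum is therefore at most $2\varepsilon/(1-\varepsilon)\le3\varepsilon<1$. So the map
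\[
t\longmapsto\Bigl(h_n-\sum_{k\ne n}M_{nk}t_k\Bigr)_{n\ge0}
\]
sends the set of sequences with entries in $[0,1]$ into itself, and it is a strict contraction in the supremum norm. Let $t$ be its fixed point, and put $m_k=t_k\delta_{k+1}/e_{k,k}\ge0$.

The numbers $e_{k,k}$ are bounded away from zero, since $u_k\in[c^3,c]$. Also $\sum\delta_k<\infty$, so $\sum m_k<\infty$. For $\alpha=\sum_km_k\alpha^{(k)}$, the fixed point equation says that $(E\alpha)_n=(E\beta)_n$ for all $n\ge0$. Both $\alpha_n$ and $\beta_n$ tend to $0$ as $n\to\infty$, so
\begin{equation}\label{eq:final}
\beta_n=Bq^n+\sum_{k\ge0}m_k\frac{q^n}{q^n+u_kq^k}\quad(n\ge0),\qquad\text{where }(1-q)B=\delta_0-(\Delta\alpha)_0 .
\end{equation}

\paragraph{The last coefficient.}
It remains to check that $B\ge0$. Since $\alpha^{(k)}$ is bounded, telescoping gives
\[
(\Delta\alpha^{(k)})_0=\sum_{j\ge0}q^je_{-1-j,k}.
\]
By \eqref{eq:decay}, the inequality $q\le r_k$, and \eqref{eq:logconv} with $n=-1$,
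\[
m_k\,q^je_{-1-j,k}\le\delta_{k+1}r_k^{-1-k}\,(q/r_k)^j\,\varepsilon^{k+j+1}\le\delta_0\,\varepsilon^{k+j+1}.
\]
Summing over $j$ and $k$ gives $(\Delta\alpha)_0\le\delta_0\,\varepsilon/(1-\varepsilon)^2<\delta_0$. So $B>0$, and \eqref{eq:final} has the form \eqref{eq:rep}. Theorem~\ref{thm:all} now gives $\Kv(\mu)\ge c$, which is the last inequality. \qed

\end{document}
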